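# Differential Initial-Value Privacy of Linear Dynamical Systems Driven by Independent Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $(\epsilon,\delta)$-differential privacy of the initial state of a linear system whose outputs are eavesdropped over $N$ independent runs. Wang, Manchester, Trumpf and Shi gave a sufficient condition for Gaussian noise. Here the process and measurement noises may be any linear image of independent log-concave sources. We define an observability gain by steering the adjoint system under an entropy budget. First, we prove that privacy requires a bound on this gain at budget $L=\log(e+\epsilon/\delta)$. If the source densities are continuous and their scores have a bounded moment of order $p>2$, then for $\epsilon\le1$ a bound of the same order at budget $pL/(p-2)$ is sufficient. The constants do not depend on the system, its dimension, the horizon or $N$. For Laplace and other log-concave exponential-power sources, and $\epsilon\le 1$, this determines the largest private adjacency radius up to a constant factor. Next, we prove that the factor $p/(p-2)$ is optimal, and that no finite factor works without a score moment above two. Finally, in networks with absolute column sums at most one and such a source at every node, nodes at distance of order $L$ from the sensors are private at a noise level of Gaussian order, even when the sources are bounded.

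## 1 Introduction

Measurements in networked control systems travel over channels that third parties can read. Anyone who knows the plant can use them to infer its initial state, which may record a user's demand or position. The process and measurement noises limit this inference, and a designer needs to know how much protection they give.

Differential privacy [1] is a standard way to quantify such protection. It has been applied to filtering [2] and to controller design [3]. Most of this work uses Gaussian noise, whose law remains Gaussian under linear dynamics. Other laws are often preferable. Laplace noise allows $\delta=0$, and bounded noise respects hard constraints [4, 5].

For initial values, Wang, Manchester, Trumpf and Shi [6, Theorem 1] proved that Gaussian noise gives differential privacy when the output noise covariance is large compared with an extended observability matrix; see also [7]. Their Remark 4 identifies the obstacle for Laplace noise: the dynamics mix the noise variables, and the mixture is no longer Laplace. There are typically more noise sources than measurements, and the output density has no usable closed form.

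In this paper, we give both a necessary and a sufficient condition without computing that density. The main results are as follows, with $L=\log(e+\epsilon/\delta)$.

- For general linear systems driven by independent log-concave sources, a bound on an observability gain $\mathcal J(L)$ is necessary for privacy. If the densities are continuous with scores bounded in $L^p$, $p>2$, and $\epsilon\le1$, a bound of the same order on $\mathcal J(pL/(p-2))$ is sufficient. A larger budget covers $\epsilon>1$ (Theorem 1).
- Neither the factor $p/(p-2)$ nor the requirement $p>2$ can be improved (Theorem 2). For Lipschitz scores, a condition with no loss in the constants contains [6, Theorem 1] (Proposition 1).
- For networks with absolute column sums at most one and such a source at every node, a node at distance $r\gtrsim L$ from the sensors needs noise of scale $O\big(d\sqrt{NL/r}/(\epsilon+\delta)\big)$ when $\epsilon\le 1$. Here $d$ is the adjacency radius. This holds for every horizon and is tight on a path (Theorem 3).

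Section 2 states the problem and reviews earlier work. Sections 3 and 4 treat general and networked systems, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, and $[x_1;\dots;x_k]$ is a stacked vector. We write $x_\pm=\max(\pm x,0)$, and $\mathbf e_i$ is the $i$-th unit vector. Relative entropy is $D(\cdot\|\cdot)$, and $\mathcal Q$ is the standard Gaussian tail function. At a kink of a convex function, the derivative means the average of the two one-sided derivatives.

## 2 Problem Statement

### 2.1 Initial-Value Privacy under Log-Concave Noise

Consider the system
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\boldsymbol\nu_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\boldsymbol\omega_t, \tag{1}$$
with $\mathbf x_t\in\mathbb R^n$ and $\mathbf y_t\in\mathbb R^m$, observed for $t=0,\dots,T$.

**Assumption 1.** The vector $[\boldsymbol\nu_0;\dots;\boldsymbol\nu_{T-1};\boldsymbol\omega_0;\dots;\boldsymbol\omega_T]$ is a linear function of $\xi=[\xi_1;\dots;\xi_M]$. The *sources* $\xi_j$ are independent, with mean zero, variance one and log-concave densities $f_j$.

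The linear function is arbitrary, so correlated and degenerate noises are allowed. In particular, every centered Gaussian noise is covered. With $\mathbf O_T=[\mathbf C;\mathbf C\mathbf A;\dots;\mathbf C\mathbf A^T]$, there is a matrix $\mathbf G$ such that
$$\mathbf Y_T:=[\mathbf y_0;\dots;\mathbf y_T]=\mathbf O_T\mathbf x_0+\mathbf G\xi .$$
Put $\Sigma=\mathbf G\mathbf G^\top$. The eavesdropper sees $\mathcal M^N(\mathbf x_0)$, the stack of $N$ independent copies of $\mathbf Y_T$.

**Definition 1** ([6])**.** System (1) preserves *$(\epsilon,\delta)$-differential privacy of initial values under $d$-adjacency* if
$$\mathbb P(\mathcal M^N(\mathbf x_0)\in\mathcal R)\le e^\epsilon\,\mathbb P(\mathcal M^N(\mathbf x_0')\in\mathcal R)+\delta \tag{2}$$
for all Borel sets $\mathcal R$ whenever $\|\mathbf x_0-\mathbf x_0'\|\le d$. We then call the system *$(\epsilon,\delta,d)$-private*.

Theorem 1 of [6] states that for Gaussian sources, $\epsilon>0$ and $0<\delta<1/2$, it suffices that
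$$\lambda_{\min}(\Sigma)\ge d^2N\|\mathbf O_T\|^2\kappa_{\rm G}^2,\qquad \kappa_{\rm G}=\frac{\mathcal Q^{-1}(\delta)+\sqrt{\mathcal Q^{-1}(\delta)^2+2\epsilon}}{2\epsilon}. \tag{3}$$

In place of Gaussianity we use a moment of the *score* $s_j=-(\log f_j)'$. This is a nondecreasing function on the interior of the support of $f_j$.

**Assumption 2.** Each $f_j$ is continuous on $\mathbb R$, and $\|s_j(\xi_j)\|_{L^p}\le B$ for some $p\in(2,\infty]$ and $B<\infty$. We set $\kappa_p=p/(p-2)$, with $\kappa_\infty=1$.

This covers logistic sources and exponential-power sources, whose densities are proportional to $e^{-|x/w|^a}$ with $a\ge1$. It also covers bounded sources such as the raised cosine of [4]. Symmetry is not required.

### 2.2 An Illustrative Example

**Example 1.** Let $n=m=N=\epsilon=1$, $T=0$ and
$$y_0=x_0+\sigma(\xi_1+\dots+\xi_r)/\sqrt r .$$
Each source has the raised-cosine density $w^{-1}\cos^2(\pi x/2w)$ on $[-w,w]$, with $w$ chosen to give variance one. Assumption 2 holds with $p=5/2$, so $\kappa_p=5$. There is $c>0$ with $\mathbb P(\xi_j>w-v)\ge cv^3$ for $0\le v\le1$. We let $\delta\to0$.

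(a) Let $r=1$. A shift by $d$ moves the output outside its original support with probability at least $c\min(1,d/\sigma)^3$. Privacy therefore needs $\sigma\gtrsim d\,\delta^{-1/3}$, far more than (3) suggests.

(b) Let $r>480\log(e+1/\delta)$. Theorem 1 and (6) below show that $\sigma$ of order $d\sqrt{\log(1/\delta)}$ suffices.

The two cases have the same covariance, so covariance alone does not decide privacy. Case (b) also escapes the usual argument, which absorbs the change of $x_0$ into a fixed shift of the sources. Some source must then move by at least $d/(\sigma\sqrt r)$, so that argument needs $\sigma\gtrsim d\,\delta^{-1/3}/\sqrt r$. ∎

### 2.3 Related Works

For Gaussian noise, the exact privacy condition is due to Balle and Wang [8]. The closest recent work is that of Ren, Wang, Yuan and Shi [9]. They give necessary and sufficient conditions for a linear image of Gaussian sources, and of Laplace sources when $\delta=0$. Their mixing matrix has full column rank, so the sources can be recovered from the noise. For non-Gaussian sources this excludes system (1) with independent process and measurement noises as soon as there are more sources than measurements.

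Vinterbo [10] gives an exact condition for scalar symmetric log-concave noise. The multivariate extension in that paper has been withdrawn by its author. Dagan and Kur [5] analyze bounded noise with one independent source per released coordinate. Ito, Kawano and Kashima [11] use stable laws, which are closed under linear combinations. To our knowledge, no earlier work gives dimension-free two-sided conditions for $\delta>0$ and arbitrary linear images of non-Gaussian log-concave sources.

Three ideas are borrowed. The score of a linear image is a conditional expectation of the source scores, as in proofs of Fisher information inequalities [12]. The form of our gain resembles the moment formula of Gluskin and Kwapień [13]. The conditioning step in Lemma 4 adapts the density-increment argument of communication complexity [14]. The new ingredients are the estimates for log-concave conditional laws in Lemmas 2 and 3, and their use to convert an arbitrary test into a linear one.

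## 3 Differential Initial-Value Privacy of General Linear Systems

Let $\Lambda_j(b)=\log\mathbb E e^{b\xi_j}$. By log-concavity it is finite on an open interval. Define
$$\Phi_j(b)=b\Lambda_j'(b)-\Lambda_j(b)$$
on that interval, and $\Phi_j(b)=\infty$ elsewhere. This is the relative entropy of the tilted density $e^{bx-\Lambda_j(b)}f_j(x)$ with respect to $f_j$. For a vector $a$, put $\Phi(a)=\sum_j\Phi_j(a_j)$.

**Definition 2.** The *observability gain* at budget $\ell>0$ is
$$\mathcal J(\ell)=\sup\Big\{\big\|\mathbf O_T^\top(z_1+\dots+z_N)\big\| : z_k\in\mathbb R^{m(T+1)},\ \sum_{k=1}^N\Phi(\mathbf G^\top z_k)\le\ell\Big\}.$$
We set $\mathcal J(\infty)=\sup_\ell\mathcal J(\ell)$.

To interpret the gain, write $z=[\zeta_0;\dots;\zeta_T]$ and run the adjoint system $\lambda_t=\mathbf A^\top\lambda_{t+1}+\mathbf C^\top\zeta_t$ from $\lambda_{T+1}=0$. Then $\lambda_0=\mathbf O_T^\top z$ and
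$$z^\top\mathbf Y_T=\lambda_0^\top\mathbf x_0+\sum_{t=1}^{T}\lambda_t^\top\boldsymbol\nu_{t-1}+\sum_{t=0}^T\zeta_t^\top\boldsymbol\omega_t. \tag{4}$$
Thus $\mathcal J$ measures how far the adjoint state can be steered when each source charges $\Phi_j$ for its weight in (4).

**Theorem 1.** *Let Assumption 1 hold, and let $d>0$, $\epsilon\ge0$ and $0<\delta<1/2$. Put $L=\log(e+\epsilon/\delta)$ and $L'=L+(\epsilon-1)_+$.*

*(i) Under Assumption 2, system (1) is $(\epsilon,\delta,d)$-private if*
$$d\,\mathcal J(\kappa_pL')\le\frac{\epsilon+\delta}{10^4B}.$$

*(ii) System (1) is $(\epsilon,\delta,d)$-private only if*
$$d\,\mathcal J(L)\le125(\epsilon+\delta).$$
*This bound already follows if (2) holds for all half-spaces $\mathcal R$.*

**Remark 1.** Linear tests are therefore nearly as strong as arbitrary ones. Under Assumptions 1 and 2, suppose (2) holds for half-spaces with parameters $(1,(\delta/3)^{\kappa_p},d)$. Then the system is $(1,\delta,d/(2\cdot10^6B))$-private, whatever its dimension and horizon.

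If $\Phi_j(b/K_0)\le\Phi_j(b)/2$ for all $j$ and $b$, then dividing each $z_k$ by $K_0$ gives $\mathcal J(2\ell)\le K_0\mathcal J(\ell)$. In that case the two conditions match.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $0\le\epsilon\le1$ and $0<\delta<1/2$. Suppose $\Phi_j(b/K_0)\le\Phi_j(b)/2$ for some $K_0\ge1$ and all $j,b$. The supremum $d^*$ of the radii for which (1) is private satisfies*
$$\frac{1}{10^4BK_0^{\lceil\log_2\kappa_p\rceil}}\cdot\frac{\epsilon+\delta}{\mathcal J(L)}\le d^*\le125\,\frac{\epsilon+\delta}{\mathcal J(L)}.$$

**Remark 2.** Corollary 1 applies to exponential-power sources of any fixed exponent $a\ge1$. For $a>1$, Laplace's method shows that $\Phi_j(b)$ is comparable to $b^2$ for $|b|\le1$ and to $|b|^{a/(a-1)}$ for $|b|\ge1$. For Gaussian sources with $\Sigma$ nonsingular, $\mathcal J(\ell)=\sqrt{2N\ell}\,\|\Sigma^{-1/2}\mathbf O_T\|$.

For Laplace sources, $p=\infty$, $B=\sqrt2$ and $\Lambda_j(b)=-\log(1-b^2/2)$. Here $\Phi_j$ is convex, is at least $b^2/2$, and is infinite for $|b|\ge\sqrt2$. Hence $\mathcal J(L)$ lies between $1/4$ and $\sqrt2$ times
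$$N\sup\big\{\|\mathbf O_T^\top z\| : \|\mathbf G^\top z\|_\infty\le1,\ \|\mathbf G^\top z\|^2\le L/N\big\}.$$
For the upper bound, average the $z_k$. For the lower bound, take $z_k=z/4$ and use (6).

The next result shows that Assumption 2 and the factor $\kappa_p$ are forced, for each individual density.

**Theorem 2.** *Let $f$ be a log-concave density with mean zero and variance one, and let $\kappa>1$. Consider the scalar system $y_0=x_0+\omega_0$ with $T=0$ and $\omega_0\sim f$. Suppose there is $c>0$ such that, for all $N$, $d$ and $\delta\in(0,1/2)$, the condition*
$$d\,\mathcal J\big(\kappa\log(e+1/\delta)\big)\le c$$
*implies $(1,\delta,d)$-privacy. Then $f$ is continuous, and its score has finite moments of all orders below $2\kappa/(\kappa-1)$.*

**Remark 3.** Let $1<\kappa<\kappa_p$, and choose $k$ with $p<k+1<2\kappa/(\kappa-1)$. The density proportional to $(1-x^2/w^2)_+^k$ has score moments exactly of the orders below $k+1$. It satisfies Assumption 2, but Theorem 1(i) fails for it with $\kappa$ in place of $\kappa_p$, whatever the constant. For uniform or truncated Gaussian sources, no finite factor works.

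In two situations, elementary arguments lose no constant.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) System (1) is $(\epsilon,0,d)$-private if and only if $d\,\mathcal J(\infty)\le\epsilon$.*

*(ii) Suppose that $\Sigma$ is nonsingular, $\mathbf O_T\neq0$, and each $f_j$ is positive on $\mathbb R$ with a $b^2$-Lipschitz score. Put $\Delta=bd\sqrt N\|\Sigma^{-1/2}\mathbf O_T\|$. Then (1) is $(\epsilon,\delta,d)$-private if*
$$\delta\ge\mathcal Q(\epsilon/\Delta-\Delta/2)-e^\epsilon\mathcal Q(\epsilon/\Delta+\Delta/2).$$

**Remark 4.** For Gaussian sources $b=1$, and (ii) is the exact condition of [8]. Condition (3) implies it, since (3) gives $\Delta\le1/\kappa_{\rm G}$. For Laplace sources, (i) and linear programming duality show that the least $\epsilon$ with $\delta=0$ is
$$\sqrt2\,Nd\,\sup_{\|v\|=1}\ \inf\{\|u\|_1:\mathbf Gu=\mathbf O_Tv\}.$$
This answers the question raised in [6, Remark 4].

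## 4 Differential Initial-Value Privacy of Networked Linear Systems

View the state coordinates as nodes, with an edge from $j$ to $k$ when $a_{kj}\ne0$. A node is *measured* if its column of $\mathbf C$ is nonzero.

**Definition 3.** Node $i$ is *$(\epsilon,\delta,d)$-private* if (2) holds whenever $\mathbf x_0-\mathbf x_0'=\tau\mathbf e_i$ with $|\tau|\le d$.

This allows all other initial values to be public. The proof of Theorem 1 uses no structure of $\mathbf O_T$, so the theorem applies to node $i$ with $\mathbf O_T\mathbf e_i$ in place of $\mathbf O_T$.

**Theorem 3.** *Suppose $\sum_k|a_{kj}|\le1$ for every $j$. Let the entries of $\boldsymbol\nu_t/\sigma$, over all nodes and times, be distinct sources satisfying Assumptions 1 and 2. Let the measurement noise be arbitrary, possibly zero, and independent of these sources. Take $\epsilon,\delta,L,L'$ as in Theorem 1. Suppose that every directed path from node $i$ to a measured node has at least $r>96\kappa_pL'$ edges. Then, for every horizon $T$, node $i$ is $(\epsilon,\delta,d)$-private if*
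$$\sigma\ge\frac{10^5B\,d}{\epsilon+\delta}\sqrt{\frac{\kappa_pNL'}{r}}.$$
*Conversely, take a directed path of $r$ unit-weight edges from $i$ to a single measured node, with $T\ge r$ and no measurement noise. Then privacy of node $i$ requires*
$$\sigma\ge\frac{d}{400(\epsilon+\delta)}\sqrt{\frac{NL}{r}}.$$

**Remark 5.** The network itself supplies the averaging seen in Example 1(b). Some growth of $r$ is needed for bounded sources. On the path with raised-cosine sources, a shift by $d\le\sigma r$ leaves the support with probability at least $\big(c\,d^3/(\sigma r)^3\big)^r$. For fixed $r$, the scale $\sigma$ must then grow at least like $\delta^{-1/(3r)}$.

## 5 Conclusions

For linear systems driven by independent log-concave sources, one observability gain gives a necessary condition for differential initial-value privacy. When the densities are continuous with a score moment of order $p>2$, the same gain gives a sufficient condition. For $\epsilon\le1$ the two budgets differ by the optimal factor $p/(p-2)$. The numerical constants have not been optimized, and we do not give an efficient algorithm for the gain, whose feasible set need not be convex. Sources with discontinuous densities require a different criterion, which remains open.

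## Appendix A. Proof of Theorem 1

We use the following standard facts.

- Marginals and linear images of log-concave measures are log-concave, and so are their one-dimensional tail functions [15].
- A log-concave variable $X$ with mean zero and variance one has density at most $1$. It satisfies $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(|X|>t)\le e^{1-t}$ [16, Section 5].
- We have $D(Q\|\mu)\ge\int(\sqrt{dQ}-\sqrt{d\mu})^2$ and $D(Q\|\mu)\ge\mathbb E_Q\phi-\log\mathbb E_\mu e^\phi$. If $\mu$ is a product measure, $D(Q\|\mu)$ is at least the sum of the relative entropies of the marginals.

### A.1 Estimates for one source

We drop the index $j$. Let $\mu$ have a continuous log-concave density $f$ with mean zero and variance one. The moment bound of Assumption 2 is used only where $B$ appears. Integration by parts gives $\mathbb E[\xi s(\xi)]=1$, so $B\ge1$. Let $\mu_b$ be the tilted law, with expectation $\mathbb E_b$. Every statement below has a mirror image under $x\mapsto-x$.

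**Lemma 1.** *If $b\ge0$ and $\Lambda(b)<\infty$, then*
$$\sup_x \frac{d\mu_b}{dx}\le1+b,\qquad \mathbb E_bs_+\le1+b. \tag{5}$$
*The function $\Phi$ is nondecreasing in $|b|$ on each half-line, and*
$$\Phi(b)\ge\frac{\min(b^2,1)}{96}\ \ \text{for all } b,\qquad \Phi(b)\le7b^2\ \ \text{for }|b|\le\tfrac14. \tag{6}$$
*If $p<\infty$, then*
$$\Phi(b)\ge p\log\frac{|b|}{2B}. \tag{7}$$

*Proof.* The density of $\mu_b$ is continuous and unimodal, with score $s-b$. Its maximum therefore equals both $\mathbb E_b(s-b)_+$ and $\mathbb E_b(s-b)_-$. In particular, $\mathbb E_bs=b$. Since $s_-$ is nonincreasing, for $b\ge0$ we have $\mathbb E_bs_-\le\mathbb E_0s_-=\max f\le1$. Both bounds in (5) follow.

Next, $\Phi(b)=\int_0^bt\Lambda''(t)\,dt$, where $\Lambda''(t)$ is the variance of $\mu_t$. This gives the monotonicity. For $|t|<1$ the density of $\mu_t$ is at most $2$, so its variance is at least $1/48$. For $|t|\le1/4$, the tail bound gives
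$$\Lambda''(t)\le\mathbb E[\xi^2e^{|\xi|/4}]\le2e(4/3)^3<14.$$
This proves (6).

For (7), assume $\Lambda(b)<\infty$ and put $\theta=(1-1/p)b$. Convexity gives $\Lambda(\theta)\ge\Lambda(b)-b\Lambda'(b)/p$. By Hölder's inequality,
$$|b|/2\le|\mathbb E_\theta s|\le B\,e^{(1-1/p)\Lambda(b)-\Lambda(\theta)}\le B\,e^{\Phi(b)/p}.\qquad∎$$

Call a probability law $\eta$ *admissible* if it has density $gf$ with $g$ log-concave, or if it is a point mass in the interior of the support of $f$. For $K>0$, let
$$x_K=\inf\{x:s(x)>K\},\qquad I_K=[x_K-2/K,\infty).$$
If $s\le K$ everywhere, $I_K$ is empty.

**Lemma 2.** *Let $\eta$ be admissible, with mean $\bar x$.*

*(a) If $b\ge0$ and $\mathbb E_\eta s_+\ge11(1+b)$, then $\Lambda(b)<\infty$ and $\bar x\ge\Lambda'(b)$.*

*(b) For every $K>0$, we have $\mathbb E_\eta(s-K)_+\le2K\,\eta(I_K)+(\mathbb E_\eta s_+-K)_+$.*

*Proof.* If $\eta$ has a density, write it as $e^{-W}$. Then $W'-s$ is nondecreasing. Integration by parts gives
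$$\mathbb E_\eta\big[(x-\bar x)(s(x)-s(\bar x))\big]\le\mathbb E_\eta\big[(x-\bar x)(W'(x)-W'(\bar x))\big]\le1. \tag{8}$$
To justify this, integrate over compact intervals around $\bar x$ that exhaust the interior of the support. The boundary terms are nonpositive, and the integrands are nonnegative. For a point mass, the left side of (8) is zero.

(a) Since $\sup s>b$, we have $\Lambda(b)<\infty$. Suppose $\bar x<\Lambda'(b)$. Put $\rho=1/(2e(1+b))$ and $x^*=\Lambda'(b)+\rho$. By (5),
$$\mu_b([x^*,\infty))\ge 1/e-\rho(1+b)=1/(2e).$$
Markov's inequality and (5) then give $s_+(x^*)\le1/\rho$. For $x\ge x^*$, the first integrand in (8) is at least $\rho\,(s(x)-s(x^*))$. Hence
$$\mathbb E_\eta s_+\le s_+(x^*)+\mathbb E_\eta(s-s(x^*))_+\le2/\rho=4e(1+b)<11(1+b),$$
a contradiction.

(b) We may assume $I_K\neq\emptyset$. If $\eta(I_K)\ge1/2$, the right side is at least $\mathbb E_\eta s_+$, and we are done. Otherwise put $t=x_K-1/K$. If $\eta((t,\infty))=0$, the left side vanishes.

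In the remaining case, $\eta$ has a density and $t$ is interior to its support. Moreover $W'(t)\ge-K$. If not, then $e^{-W(x-1/K)}\le e^{-1}e^{-W(x)}$ for all $x\le t$, which gives $\eta(I_K)\ge1-1/e>1/2$. Since $s(t)\le K$, for $x\ge t$ we obtain
$$W'(x)+K\ge W'(x)-W'(t)\ge s(x)-s(t)\ge(s(x)-K)_+.$$
The function $\chi(x)=\min(K(x-t)_+,1)$ equals $1$ wherever $s>K$. Integrating by parts, again with a nonpositive boundary term,
$$\mathbb E_\eta(s-K)_+\le\mathbb E_\eta[\chi\,(W'+K)]\le\mathbb E_\eta[\chi'+K\chi]\le2K\,\eta(I_K).\qquad∎$$

**Lemma 3.** *Let $\eta$ be a random admissible law whose average $Q$ has a density. Put $\gamma^\pm=\mathbb E_\eta s_\pm$. Suppose that $U\ge44B$ and $\mathbb P(\gamma^\pm\ge w)\le(U/w)^2$ for all $w>0$ and both signs. Then*
$$|\mathbb E_Qs|\le\min\big\{2U,\ 5U\sqrt{D(Q\|\mu)}\big\}.$$

*Proof.* The tail bound gives $\mathbb E\gamma^\pm\le2U$, which proves the first estimate. It also gives $\mathbb E(\gamma^\pm-K)_+\le U^2/K$ for every $K>0$.

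Let $q$ be the density of $Q$, and put $H=\|\sqrt q-\sqrt f\|_{L^2}\le\sqrt{D(Q\|\mu)}$. Since $\mathbb E_\mu s=0$, we may assume $H>0$. Let $s^K$ be $s$ clipped to $[-K,K]$, so that $|\mathbb E_\mu s^K|\le B^2/K$. The identity $q-f=(\sqrt q-\sqrt f)^2+2\sqrt f(\sqrt q-\sqrt f)$ yields
$$\mathbb E_Qs^K\le B^2/K+KH^2+2BH.$$

Next, $f(x)=\int_x^\infty sf\le B\sqrt{\mu([x,\infty))}$. Hence $x\mapsto\sqrt{\mu([x,\infty))}$ is $(B/2)$-Lipschitz. Its value at $x_K$ is at most $B/K$. Therefore $\sqrt{\mu(I_K)}\le2B/K$, and $\sqrt{Q(I_K)}\le2B/K+H$. Averaging Lemma 2(b) gives
$$\mathbb E_Q(s-K)_+\le2K(2B/K+H)^2+U^2/K.$$
Add the last two displays and take $K=U/H$. Since $B/U\le1/44$, this gives $\mathbb E_Qs\le5UH$. The mirror argument bounds $-\mathbb E_Qs$. ∎

### A.2 Sufficiency

We stack the $N$ runs. From now on $\xi$ lists the sources of all runs, and $\mathbf G$ stands for $\mathbf I_N\otimes\mathbf G$. Put $Z=\mathbf G\xi$. For an adjacent pair, put $h=\mathbf 1_N\otimes\mathbf O_T(\mathbf x_0-\mathbf x_0')$. Inequality (2) compares the laws of $Z+h$ and $Z$, and
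$$d\,\mathcal J(\ell)=\sup_h\ \sup\{z^\top h:\Phi(\mathbf G^\top z)\le\ell\}, \tag{9}$$
where $h$ ranges over the shifts arising from adjacent pairs.

Define
$$\gamma_j^\pm=\mathbb E[(s_j(\xi_j))_\pm\mid Z],\qquad \alpha_j=\gamma_j^+-\gamma_j^-.$$
The joint density of $\xi$ lies in $W^{1,1}$, so its translates are continuously differentiable in $L^1$. Thus, for every vector $u$ and Borel set $\mathcal R$,
$$\frac{d}{d\tau}\,\mathbb P(Z+\tau\mathbf Gu\in\mathcal R)=\mathbb E\big[1_{\mathcal R}(Z+\tau\mathbf Gu)\,\alpha^\top u\big]. \tag{10}$$
Taking $u$ in a basis of $\ker\mathbf G$ shows that $\alpha\in\operatorname{range}(\mathbf G^\top)$ almost surely.

The conditional law of $\xi_j$ given $Z$ is almost surely admissible. Indeed, given $Z$, the vector $\xi$ has density proportional to $\prod_kf_k$ on an affine subspace. If the $j$-th coordinate is constant there, its law is a point mass. Otherwise its density is $f_j$ times a marginal of the log-concave function $\prod_{k\ne j}f_k$.

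The next lemma extracts a linear test from an arbitrary event.

**Lemma 4.** *Let $E$ be a $Z$-measurable event with $\mathbb P(E)=e^{-\ell}>0$, and let $R\ge1$. There is a $Z$-measurable event $E'\subset E$ of positive probability such that $a=\mathbb E[\alpha\mid E']/(616BR)$ satisfies*
$$\Phi(a)\le\max\Big\{\kappa_p\big(\ell-\tfrac32\log R\big),\ \ell/\sqrt R\Big\}.$$

*Proof.* Put $U=44BR^{3/4}$. A *choice* consists of a set $S$ of source indices, with a sign $\varsigma_j$ and a level $w_j\ge U$ for each $j\in S$. Its event and its value are
$$E'=E\cap\bigcap_{j\in S}\{\gamma_j^{\varsigma_j}\ge w_j\},\qquad \mathbb P(E')\prod_{j\in S}(w_j/U)^2.$$

*Step 1: the entropy of a choice.* Take any choice with $\mathbb P(E')>0$. Let $Q_j$ be the law of $\xi_j$ given $E'$, and let $D_j$ be its relative entropy with respect to the law of $\xi_j$. By independence,
$$D:=\sum_jD_j\le\log(1/\mathbb P(E')). \tag{11}$$
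If $p=\infty$, then $\gamma_j^\pm\le B<U$, so $S$ is empty.

For $j\in S$, put $b_j=w_j/22\ge1$, so that $w_j\ge11(1+b_j)$. Lemma 2(a) or its mirror image gives
$$\varsigma_j\,\mathbb E[\xi_j\mid Z]\ge\varsigma_j\Lambda_j'(\varsigma_jb_j)>0\quad\text{on }E'. \tag{12}$$
Apply the variational inequality with $\phi(x)=\varsigma_jb_jx$, and then use (7). This gives
$$D_j\ge\Phi_j(\varsigma_jb_j)\ge p\log\frac{w_j}{44B}=p\Big(\log\frac{w_j}{U}+\frac34\log R\Big). \tag{13}$$

*Step 2: a maximal choice.* By (11) and (13), the value of a choice is at most $\prod_{j\in S}(w_j/U)^{2-p}$. This tends to zero if any level tends to infinity. The value is upper semicontinuous in the levels, and there are finitely many sets and signs. Hence a choice of maximal value exists, and we fix one.

Its value is at least $e^{-\ell}$, the value of the empty choice. By (11) and (13),
$$D\le\ell+2\sum_{j\in S}\log\frac{w_j}U\le\ell+\frac2pD-\frac32|S|\log R.$$
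Thus $D\le\ell$ if $S=\emptyset$, and $D\le\kappa_p(\ell-\frac32\log R)$ otherwise.

*Step 3: indices outside $S$.* Adding an index $j\notin S$ cannot increase the value. Hence $\mathbb P(\gamma_j^\pm\ge w\mid E')\le(U/w)^2$ for $w\ge U$, and this bound is trivial for $w<U$. Since $E'$ is $Z$-measurable, $Q_j$ is the average over $E'$ of the conditional laws of $\xi_j$. Lemma 3 gives
$$|\mathbb E[\alpha_j\mid E']|\le\min\{2U,\ 5U\sqrt{D_j}\}.$$
As $616BR=14UR^{1/4}$, we have $|a_j|\le1/7$. By (6),
$$\Phi_j(a_j)\le7\cdot\frac{25D_j}{196\sqrt R}\le\frac{D_j}{\sqrt R}.$$

*Step 4: indices in $S$.* Raising $w_j$ cannot increase the value. Hence $\mathbb P(\gamma_j^{\varsigma_j}\ge w\mid E')\le(w_j/w)^2$, and so $\mathbb E[\gamma_j^{\varsigma_j}\mid E']\le2w_j$. Also $\gamma_j^{-\varsigma_j}<11$ on $E'$, since otherwise Lemma 2(a) with $b=0$ would contradict (12). Therefore
$$0\le\varsigma_j\,\mathbb E[\alpha_j\mid E']\le2w_j=44b_j.$$
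So $a_j$ lies between $0$ and $\varsigma_jb_j$, and (13) gives $\Phi_j(a_j)\le D_j$.

Summing over $j$ gives $\Phi(a)\le D/\sqrt R$ if $S=\emptyset$, and $\Phi(a)\le D$ otherwise. Step 2 completes the proof. ∎

We now prove part (i). Fix $h$ and put $t=(\epsilon+\delta)/16$. By (9) and the hypothesis,
$$\Phi(\mathbf G^\top z)\le\kappa_pL'\quad\Longrightarrow\quad z^\top h\le t/(616B). \tag{14}$$
In particular $h$ is orthogonal to $\ker\mathbf G^\top$, so $h=\mathbf Gu$ for some $u$.

Let $R\ge1$, and suppose that $E=\{\alpha^\top u>Rt\}$ has probability $e^{-\ell}>0$. The vector $a$ of Lemma 4 has the form $\mathbf G^\top z$. Since $E'\subset E$, it satisfies $z^\top h=a^\top u>t/(616B)$. By (14), $\Phi(a)>\kappa_pL'$. Hence either $\ell>L'+\frac32\log R$, or $\ell>L'\sqrt R\ge L'+\sqrt R-1$. In both cases,
$$\mathbb P(\alpha^\top u>Rt)\le e^{-L'}\big(R^{-3/2}+e^{1-\sqrt R}\big).$$
Integrating over $R\ge1$ gives $\mathbb E(\alpha^\top u-t)_+\le6te^{-L'}$. By (10), the function $\varphi(\tau)=\mathbb P(Z+\tau h\in\mathcal R)$ therefore satisfies
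$$\varphi'\le t\varphi+6te^{-L'}.$$

If $4t\le\delta$, then $\varphi'\le t(1+6/e)\le\delta$, and (2) follows.

Otherwise $12t<\epsilon$. Put $\beta=\delta/(e^\epsilon-1)$. Since $(e^\epsilon-1)/\epsilon\le2e^{(\epsilon-1)_+}$, we have $e^{-L'}\le2\beta$. Hence $\varphi'\le\epsilon(\varphi+\beta)$. Grönwall's inequality gives $\varphi(1)+\beta\le e^\epsilon(\varphi(0)+\beta)$, which is (2). ∎

### A.3 Necessity

Assumption 2 is not used in this subsection.

**Lemma 5.** *Let $X$ have a log-concave density $g$ and tail function $\bar F$. Suppose that $\mathbb Ee^X<\infty$, and that the law $Q$ obtained by tilting with $e^X$ has relative entropy at most $\ell$. Define $x_*$ by $\bar F(x_*)=v_*:=e^{-\ell}/6$. Then $g(x_*)>v_*/3$.*

*Proof.* Suppose not. Concavity of $\log\bar F$ then gives $e^{x-x_*}\le(v_*/\bar F(x))^3$ for $x\le x_*$. The variable $\bar F(X)$ is uniform on $(0,1)$, so
$$\mathbb E\big[\bar F(X)e^{X-x_*}1_{X\le x_*}\big]\le\int_{v_*}^1v_*^3v^{-2}\,dv\le v_*^2.$$
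Also $\mathbb Ee^{X-x_*}\ge v_*$, and $\bar F\le v_*$ to the right of $x_*$. Hence $\theta:=\mathbb E_Q\bar F(X)\le2v_*$. The variational inequality with $\phi=-\bar F/\theta$ now gives
$$\ell\ge-1-\log\theta\ge\ell+\log3-1,$$
a contradiction. ∎

Fix $h$, and fix $z$ with $\Phi(\mathbf G^\top z)\le L$. Put $X=z^\top Z$. If $X=0$ almost surely, then (2) for half-spaces forces $z^\top h=0$. Otherwise $X$ has a log-concave density $g$, and its tilt by $e^X$ has relative entropy $\Phi(\mathbf G^\top z)$. So Lemma 5 applies with $\ell=L$.

The function $I(v)=g(\bar F^{-1}(v))$ is nonnegative and concave on $(0,1)$. Indeed, its derivative is the score of $g$ at $\bar F^{-1}(v)$, which is nonincreasing in $v$; see also [17]. Since $I(v_*)>v_*/3$,
$$I(v)\ge v/3\ \ \text{on }(0,v_*],\qquad I(v)\ge2v_*/15\ \ \text{on }[v_*,3/5].$$
Put $v_1=e^{-\epsilon}v_*$ and $v_0=v_*+\delta<3/5$. Inequality (2) for a half-space gives
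$$\mathbb P\big(X+z^\top h>\bar F^{-1}(v_1)\big)\le e^\epsilon v_1+\delta=v_0.$$
Therefore
$$z^\top h\le\bar F^{-1}(v_1)-\bar F^{-1}(v_0)=\int_{v_1}^{v_0}\frac{dv}{I(v)}\le3\epsilon+45\,\delta e^L=48\epsilon+45e\,\delta\le125(\epsilon+\delta).$$
By (9), part (ii) follows. ∎

## Appendix B. Proof of Theorem 2

Put $p_0=2\kappa/(\kappa-1)$ and $q=\liminf_{|b|\to\infty}\Phi(b)/\log|b|$. The density of $b\omega_0$ is at most $1/|b|$. Lemma 5 therefore gives $\Phi(b)\ge\log(|b|/18)$, so $q\ge1$.

We first show that $q\ge p_0$. Suppose not. Then $\kappa(q-\min(q,2))<q$. Hence we can choose $0<q_1<q<q_2$ and $0<\theta<\min(q,2)$ with
$$\kappa(q_2-\theta)<q_1.$$
Choose $b_0\ge2$ such that $\Phi(b)\ge q_1\log|b|$ for $|b|\ge b_0$. Since $\Phi(b)\sim b^2/2$ at zero and $\Phi$ is monotone on each half-line, there is $c_1>0$ with $\Phi(b)\ge c_1b^2$ for $|b|\le b_0$.

Split the scalars $z_k$ of Definition 2 at modulus $b_0$. Apply the Cauchy–Schwarz inequality to the small ones. Bound the sum of the large moduli by their product. This gives
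$$\mathcal J(\ell)\le\sqrt{N\ell/c_1}+e^{\ell/q_1}. \tag{15}$$

After a reflection if necessary, there are arbitrarily large $b>0$ with $\Phi(b)\le q_2\log b$. For such $b$, set
$$v=b^{-q_2}/6,\qquad N=\lceil b^\theta\rceil,\qquad \delta=Nv/4,\qquad d=9/b.$$
Then $Nv\to0$ as $b\to\infty$. Let $x_*$ satisfy $\mathbb P(\omega_0>x_*)=v$. Lemma 5, applied to $b\omega_0$, gives $f(x_*)>bv/3$. Log-concavity of the tail then gives $\mathbb P(\omega_0>x_*+d)\le e^{-3}v$.

Consider the event that at least one of the $N$ outputs exceeds $x_*$. For large $b$, its probability is at least $Nv/2$ when $x_0=0$. It is at most $e^{-3}Nv$ when $x_0=-d$. Since $1/2>e^{-2}+1/4$, the system is not $(1,\delta,d)$-private. On the other hand, (15) gives
$$d\,\mathcal J\big(\kappa\log(e+1/\delta)\big)=O\Big(b^{\theta/2-1}\sqrt{\log b}+b^{\kappa(q_2-\theta)/q_1-1}\Big)\to0.$$
This contradicts the hypothesis. Hence $q\ge p_0>2$.

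Suppose that $f$ had a positive limit at a finite endpoint $w$ of its support, say the right one. Then $\mathbb Ee^{b\omega_0}\ge c_2e^{bw}/b$ for large $b$ and some $c_2>0$. So $d\mu_b/d\mu\le b/c_2$, which gives $q\le1$. This is impossible, so $f$ is continuous.

Finally, apply Lemma 2(a) to point masses and use the Chernoff bound. For $b\ge0$ this gives
$$\mathbb P\big(s(\omega_0)\ge11(1+b)\big)\le\mathbb P\big(\omega_0\ge\Lambda'(b)\big)\le e^{-\Phi(b)},$$
where the first probability is zero if $\Lambda(b)=\infty$. The mirror bound also holds. Since $q\ge p_0$, the score has all moments of order below $p_0$. ∎

## Appendix C. Proof of Proposition 1

We use the stacked notation of Appendix A.2.

*Proof of part (i).* By (9), the condition $d\mathcal J(\infty)\le\epsilon$ says that $z^\top h\le\epsilon$ for all $h$ and all $z$ with $\mathbb Ee^{z^\top Z}<\infty$. Privacy with $\delta=0$ gives $\mathbb Ee^{z^\top(Z+h)}\le e^\epsilon\,\mathbb Ee^{z^\top Z}$, so the condition is necessary.

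Conversely, the condition forces $h\in\operatorname{range}\mathbf G$. On that subspace $Z$ has a density $e^{-\psi}$, with $\psi$ convex and lower semicontinuous. Let $z$ belong to the domain of the convex conjugate $\psi^*$. For $0<\theta<1$,
$$e^{\theta z^\top y-\psi(y)}\le e^{\theta\psi^*(z)}e^{-(1-\theta)\psi(y)}.$$
The right side is integrable, because log-concave densities decay exponentially. Thus $\theta z^\top h\le\epsilon$, and letting $\theta\uparrow1$ gives $z^\top h\le\epsilon$. From $\psi=\psi^{**}$ we obtain $\psi(y+h)\le\psi(y)+\epsilon$ for all $y$. The same holds for $-h$, which proves (2) with $\delta=0$.

*Proof of part (ii).* For one source, let $I=f\circ\bar F^{-1}$. Then $I''\ge-b^2/I$ almost everywhere. The function $I_0=-b\,\mathcal Q'\circ\mathcal Q^{-1}$ satisfies $I_0''=-b^2/I_0$. Both functions vanish at $0$ and $1$. On a maximal interval where $I>I_0$, the difference would be convex and would vanish at both ends. This is impossible, so $I\le I_0$. Equivalently, $\mathcal Q^{-1}\circ\bar F$ is $b$-Lipschitz.

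Shifts of a log-concave density have monotone likelihood ratio, so threshold tests are optimal. Hence testing $\xi_j$ against $\xi_j+u_j$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(b|u_j|,1)$.

We now use two results of Dong, Roth and Su [18]. First, the parameters of such comparisons add in squares over independent coordinates. Second, a comparison with parameter $\Delta$ implies (2) under the inequality stated in (ii). Take $u=\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}h$, so that $b\|u\|\le\Delta$. Applying $\mathbf G$ to $\xi$ and $\xi+u$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

*Sufficiency.* Adding independent noise to the outputs preserves (2), so we may take $\boldsymbol\omega_t=0$. The distance assumption gives $\mathbf C\mathbf A^t\mathbf e_i=0$ for $t<r$. If $T<r$, there is nothing to prove.

Let $T\ge r$. The adjoint recursion gives
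$$\mathbf e_i^\top\lambda_0=(\mathbf A^t\mathbf e_i)^\top\lambda_t,\qquad t=1,\dots,r.$$
Since $\|\mathbf A^t\mathbf e_i\|_1\le1$, each of $\lambda_1,\dots,\lambda_r$ has an entry of modulus at least $|\mathbf e_i^\top\lambda_0|$. In (4), these entries multiply distinct sources. Put $c_k=\mathbf e_i^\top\mathbf O_T^\top z_k$. By (6),
$$\sum_k\Phi(\mathbf G^\top z_k)\ge\frac r{96}\sum_k\min(\sigma^2c_k^2,1).$$
Suppose the left side is at most $\ell=\kappa_pL'<r/96$. Then every $\sigma|c_k|$ is less than $1$, and so $\sum_kc_k^2\le96\ell/(r\sigma^2)$. The gain of node $i$ at budget $\ell$ is therefore at most $\sigma^{-1}\sqrt{96N\ell/r}$. Theorem 1(i) gives the claim.

*Necessity.* On the path, the output at time $r$ is, up to the sensor gain, $x_{i,0}$ plus $\sigma$ times a sum of $r$ distinct sources. In every run, give this quantity the weight $w=\sigma^{-1}\sqrt{L/(7Nr)}$. Then $\sigma w\le1/4$, so by (6) the total cost is at most $7Nr\sigma^2w^2=L$. The gain at budget $L$ is thus at least $Nw$. Theorem 1(ii) and $125\sqrt7<400$ give the claim. ∎
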